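# THE COST OF BREAKING TIES IN QUANTILE ELICITATION, WITH APPLICATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A quantile is an interval, and the pinball loss leaves an agent free to report any point of it. We ask how many real numbers the agent must report if that point is to be determined by the distribution, and which way of breaking ties is cheapest. For convex scoring rules on $n$ ordered outcomes, the cheapest way costs exactly $\lfloor\log_2 n\rfloor$ numbers, while the customary lower quantile costs $n-1$. More generally, breaking ties by a priority order costs exactly the height of the associated binary search tree. For differentiable, strictly convex rules, the least cost is $\lceil\log_2 n\rceil$. We then turn to conditional quantile elicitation, where we find the best regret exponent of a smooth, strongly convex loss in every dimension, and to real-valued outcomes, where we find the exact error that no rule of a given dimension can avoid.

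## 1 Introduction

A scoring rule gives an agent an incentive to reveal a statistic of their beliefs. When the statistic is a quantile, several answers may be correct at once. Sarker [11] therefore separates *weak* elicitation, which returns some point of the quantile interval, from *strong* elicitation, which returns all of it. The pinball loss does the first with one number. His infinite threshold scoring rule, built from a differentiable and strictly convex margin loss, does the second with a report that encodes the entire distribution function.

In this paper we study a requirement between the two. We are content with one point of the interval, but agents with the same belief must produce the same point. Conventions such as the lower quantile, or Value at Risk, meet this requirement. It also arises unasked, because a strictly convex loss has only one minimizer and so breaks ties in some way.

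It is known that no such convention is directly elicitable [3]. We determine the cost of eliciting one indirectly, and find that it depends greatly on the convention. On the outcomes $1,\dots,1000$, a convex rule needs 999 dimensions to elicit the smallest median. It needs 9 to elicit the median divisible by the largest power of two, and no convention needs fewer. The upper bound comes from a strongly convex loss whose minimizer carries out a binary search. The lower bound shows that each step of such a search forces one more dimension.

We then give two applications. In conditional quantile elicitation, the best regret exponent of a smooth, strongly convex loss in $d$ dimensions is $1/(2r)$, where $r$ is the number of rounds needed to search $n$ items with $d$ comparisons. For outcomes in $[0,1]$, the best convention can be approximated with an error that is exponentially small in $d$, while the error for the lower quantile is $1/(2d+2)$.

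## 2 Background and Review of Literature

### 2.1 Quantiles and Scoring Rules

Fix $\alpha\in(0,1)$ and $n\ge2$. Let $\Delta_n$ be the set of distributions on the labels $[n]=\{1,\dots,n\}$. For $\mathbf p\in\Delta_n$ with distribution function $F_{\mathbf p}$, write
$$x_i=x_i(\mathbf p)=F_{\mathbf p}(i)-\alpha,\qquad 0\le i\le n .$$
This sequence is non-decreasing, with $x_0<0<x_n$. The $\alpha$-quantile is the non-empty interval of labels
$$Q_\alpha(\mathbf p)=\{m\in[n] : x_{m-1}\le 0\le x_m\}.$$
Let $\psi_\alpha(y,m)=\alpha(y-m)_++(1-\alpha)(m-y)_+$ be the pinball loss. Its expectation increases by $x_m$ from $m$ to $m+1$. Hence $Q_\alpha(\mathbf p)$ is its set of minimizing labels, and the regret of the label $m$ is
$$R_\alpha(\mathbf p,m)=\sum_{1\le i<m}(x_i)_++\sum_{m\le i<n}(-x_i)_+ . \tag{1}$$

**Definition 1** (Scoring Rule). A $d$-dimensional scoring rule is a function $\psi:[n]\times\mathcal H\to\mathbb R$, with $\mathcal H\subseteq\mathbb R^d$, such that $L(\mathbf p,u)=\mathbf E_{Y\sim\mathbf p}[\psi(Y,u)]$ attains its minimum over $u$ for every $\mathbf p$. We call the minimizers *optimal reports*, and denote the minimum by $B(\mathbf p)$. The rule is:

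- *convex* if $\mathcal H$ and every $\psi(y,\cdot)$ are convex;
- *identifiable* if each $\mathbf p$ has a unique optimal report $\Gamma(\mathbf p)$, and for each $u\in\Gamma(\Delta_n)$ there is $V_u:[n]\to\mathbb R^d$ such that $\Gamma(\mathbf p)=u$ exactly when $\mathbf E_{Y\sim\mathbf p}[V_u(Y)]=0$;
- *regular* if $\mathcal H=\mathbb R^d$ and every $\psi(y,\cdot)$ is strongly convex with a Lipschitz gradient.

A differentiable, strictly convex rule on $\mathbb R^d$ is identifiable, with $V_u(y)=\nabla\psi(y,u)$. In particular, regular rules are identifiable. As a minimum of linear functions, $B$ is concave and upper semicontinuous.

**Definition 2** (Weak and Strong Elicitation, Sarker [11]). A rule $\psi$, together with a map $\mathrm{pred}$ on $\mathcal H$, *weakly* elicits the quantile if $\mathrm{pred}(u)\in Q_\alpha(\mathbf p)$ whenever $u$ is optimal for $\mathbf p$. It *strongly* elicits the quantile if instead $\mathrm{pred}(u)=Q_\alpha(\mathbf p)$ for all such $u$.

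### 2.2 Elicitation Complexity of Quantiles

The closest earlier result is due to Fissler et al. [3, Proposition 3.12]. They show that, on sufficiently rich classes of distributions, no single-valued specification of the quantile is directly elicitable. This leaves open its *elicitation complexity* in the sense of Frongillo and Kash [4], which is the least dimension of a report from which it can be computed. Identifiable rules form the broadest of the four classes studied in [4].

The standard lower bounds for convex rules are those of Ramaswamy and Agarwal [9] and Finocchiaro et al. [1]. They use the fact that a $d$-dimensional report remains optimal on a flat of codimension at most $d$. Two values of $F_{\mathbf p}$ suffice to certify the lower quantile, so this argument by itself cannot give a bound above 2 for it. Our Lemma 1 is a version of that argument, and Lemma 2 is the additional step.

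Khurana et al. [6] construct a one-dimensional differentiable convex surrogate for ordinal regression, whose optimal reports need not be unique. They also give a strongly convex loss with a cusp that distinguishes three actions by the sign of one number. Each coordinate of our rule in Section 3.2.3 uses such a cusp. Finocchiaro et al. [2] obtain one-dimensional differentiable rules with Lipschitz optimal reports for what they call strongly orderable properties.

## 3 Eliciting a Selection of the Quantile

### 3.1 Selections and Search Trees

**Definition 3** (Selection). A selection is a map $\kappa:\Delta_n\to[n]$ with $\kappa(\mathbf p)\in Q_\alpha(\mathbf p)$ for all $\mathbf p$. A rule *elicits* $\kappa$ if there is a map $\mathrm{pred}$ such that $\mathrm{pred}(u)=\kappa(\mathbf p)$ whenever $u$ is optimal for $\mathbf p$.

We assume no regularity of $\kappa$ or $\mathrm{pred}$, and $\kappa$ may depend on all of $\mathbf p$.

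**Definition 4** (Priority Selection). Given a ranking of the labels, the priority selection returns the highest-ranked label of $Q_\alpha(\mathbf p)$. Its *search tree* has the highest-ranked label at the root, and its left and right subtrees are built in the same way from the smaller and the larger labels. The *height* is the number of edges on a longest path down from the root.

This is the Cartesian tree of Vuillemin [12]. The labels in each subtree form an interval.

**Example 1** (Lower Quantile). Ranking smaller labels higher selects $\min Q_\alpha(\mathbf p)$. The tree is a path of height $n-1$.

**Example 2** (Roundest Quantile). Rank labels by the largest power of two dividing them, in any order among equals. Between two labels with the same power lies one with a larger power. The power therefore strictly decreases down the tree, and the height is at most $\lfloor\log_2n\rfloor$.

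### 3.2 The Dimension of a Selection

We now state our two main theorems.

**Theorem 1** (Convex Rules).

(a) A convex rule that elicits any selection has dimension at least $\lfloor\log_2n\rfloor$. The roundest quantile can be elicited in this dimension.

(b) The least dimension of a convex rule that elicits a given priority selection is the height of its search tree. A strongly convex rule attains it.

**Theorem 2** (Identifiable Rules). The least dimension of an identifiable rule that elicits some selection is $\lceil\log_2n\rceil$. A regular rule attains it.

**Corollary 1.** Weak elicitation by a strictly convex rule requires exactly $\lfloor\log_2n\rfloor$ dimensions, and by a differentiable, strictly convex rule on $\mathbb R^d$ exactly $\lceil\log_2n\rceil$. Strong elicitation by a convex rule requires exactly $n-1$.

*Proof.* If optimal reports are unique, weak elicitation is the same as eliciting the selection $\mathrm{pred}\circ\Gamma$. Strong elicitation determines the lower quantile, so it needs $n-1$ dimensions. That many suffice, by applying the squared loss to each $\mathbf 1(y\le i)$ with $i<n$. □

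#### 3.2.1 Peaks of the Bayes Risk

**Definition 5** (Peak). Let $S\subseteq\Delta_n$ be a simplex. A point $\mathbf q$ in the relative interior of $S$ is a *peak* of $S$ if it is the unique maximizer of $B-A$ on $S$ for some affine function $A$.

A simplex consisting of a single point has that point as a peak.

**Lemma 1** (Peaks Require Dimension). If a $d$-dimensional rule is convex or identifiable, and some $k$-dimensional simplex has a peak, then $d\ge k$.

*Proof.* Let the vertices be $\mathbf v_0,\dots,\mathbf v_k$, let the peak be $\mathbf q=\sum_j\lambda_j\mathbf v_j$, and suppose $k>d$. It suffices to find $\mathbf z\ne0$ parallel to the simplex such that, for small $\epsilon>0$,
$$B(\mathbf q+\epsilon\mathbf z)+B(\mathbf q-\epsilon\mathbf z)\ge2B(\mathbf q), \tag{2}$$
since this is impossible at a peak.

*Case 1: The rule is identifiable.* Let $u=\Gamma(\mathbf q)$. As $k>d$, we may choose $\mathbf z$ with $\sum_yz_yV_u(y)=0$. Then $u$ is optimal at $\mathbf q\pm\epsilon\mathbf z$, which gives (2).

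*Case 2: The rule is convex.* We use the following form of Fenchel duality [10, Theorem 16.4]. If proper convex functions $f_j$ have a common point in the relative interiors of their domains, then
$$\Big(\sum_j f_j\Big)^*(0)=\min\Big\{\sum_j f_j^*(g_j):\sum_j g_j=0\Big\}.$$
Apply it to $f_j=\lambda_jL(\mathbf v_j,\cdot)$, extended by $+\infty$ outside $\mathcal H$. We obtain affine functions $\ell_j$ on $\mathbb R^d$ with $\ell_j\le L(\mathbf v_j,\cdot)$ on $\mathcal H$ and $\sum_j\lambda_j\ell_j\equiv B(\mathbf q)$.

As $k>d$, there is $\mu\neq0$ with $\sum_j\mu_j=0$ and $\sum_j\mu_j\nabla\ell_j=0$. Then $\sum_j\mu_j\ell_j$ is a constant $c$. For $\mathbf z=\sum_j\mu_j\mathbf v_j$ we get $B(\mathbf q\pm\epsilon\mathbf z)\ge B(\mathbf q)\pm\epsilon c$, and (2) follows. □

The next lemma holds for every scoring rule.

**Lemma 2** (Extending a Peak). Let $\mathbf q$ be a peak of $S$, let $\mathbf v\in\Delta_n$ lie outside the affine hull of $S$, and let $S'=\mathrm{conv}(S\cup\{\mathbf v\})$. If no point of $S'\setminus S$ shares an optimal report with $\mathbf q$, then $S'$ has a peak.

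*Proof.* Choose an affine $A$ so that $\Phi=B-A$ vanishes at $\mathbf q$ and is negative elsewhere on $S$. Let $\beta(\mathbf p)$ be the barycentric coordinate of $\mathbf p$ at $\mathbf v$, and put
$$t^*=\sup_{\mathbf p\in S'\setminus S}\Phi(\mathbf p)/\beta(\mathbf p)\in(-\infty,\infty].$$
Take $t_\nu<t^*$ with $t_\nu\to t^*$, and let $\mathbf p_\nu$ be any maximizer of $\Phi-t_\nu\beta$ on $S'$. The maximum is positive, so $\mathbf p_\nu\notin S$. We claim that every limit point $\bar{\mathbf p}$ of this sequence equals $\mathbf q$.

*Case 1: $t^*=\infty$.* Eventually $\Phi(\mathbf p_\nu)>t_\nu\beta(\mathbf p_\nu)\ge0$. Since $\Phi$ is bounded above, $\beta(\bar{\mathbf p})=0$. Upper semicontinuity gives $\Phi(\bar{\mathbf p})\ge0$, so $\bar{\mathbf p}=\mathbf q$.

*Case 2: $t^*<\infty$.* The concave function $\Phi-t^*\beta$ is non-positive on $S'$. It vanishes at $\mathbf q$ and, by upper semicontinuity, at $\bar{\mathbf p}$. Thus $B$ is affine on the segment between them, and a report that is optimal at the midpoint is optimal at both ends. By hypothesis $\bar{\mathbf p}\in S$, and again $\bar{\mathbf p}=\mathbf q$.

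Points of $S'\setminus S$ near $\mathbf q$ lie in the relative interior of $S'$. Hence, for some $t$, all maximizers of $\Phi-t\beta$ lie in that interior. The maximum over the relative boundary is then strictly smaller, and it remains so after we add $\langle c,\mathbf p\rangle$ for any small $c\in\mathbb R^n$.

The maximum over $S'$ is a finite convex function of $c$, and every maximizer is a subgradient of this function. Choose a small $c$ at which it is differentiable. The maximizer is then unique, so it is a peak. □

We apply these lemmas to the following simplices. For an interval of labels $I=[a,b]$, let $\mathbf v_I=\alpha\mathbf e_a+(1-\alpha)\mathbf e_b$, where $\mathbf e_y$ is the point mass at $y$. Then $Q_\alpha(\mathbf v_I)=I$. Given intervals $[n]=I_0\supsetneq I_1\supsetneq\cdots$, let
$$S_k=\mathrm{conv}(\mathbf v_{I_0},\dots,\mathbf v_{I_k}).$$
If $I_{k-1}=[a,b]$, then $x_a,\dots,x_{b-1}$ all vanish on $S_{k-1}$, but they do not all vanish at $\mathbf v_{I_k}$. So $S_k$ is a $k$-dimensional simplex.

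When finitely many functions have a common minimizer, the minimizers of a positive combination are exactly their common minimizers. Applying this to the expected pinball losses gives
$$Q_\alpha(\mathbf p)=I_k\qquad\text{for all }\mathbf p\in S_k\setminus S_{k-1}. \tag{3}$$

#### 3.2.2 Proof of Theorem 1: Lower Bounds

Suppose a rule elicits $\kappa$, and $\mathbf q$ is a peak of $S_k$. Let $I_{k+1}$ be any non-empty subinterval of $I_k$ that omits $\kappa(\mathbf q)$. By (3), $\kappa$ differs from $\kappa(\mathbf q)$ throughout $S_{k+1}\setminus S_k$, so no point there shares an optimal report with $\mathbf q$. By Lemma 2, $S_{k+1}$ has a peak. We call this a *deletion step*.

For (a), start from $S_0$, and always take the larger of the two sides of $\kappa(\mathbf q)$ in $I_k$. Then $|I_{k+1}|\ge\lfloor|I_k|/2\rfloor$, so we can make $\lfloor\log_2n\rfloor$ steps.

For (b), let the $I_k$ be the label sets of the subtrees along a longest path. By (3), $\kappa(\mathbf q)$ is the root of the current subtree, which the next subtree omits. The number of steps is therefore the height.

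In both cases, Lemma 1 gives the bound. □

#### 3.2.3 Proof of Theorem 1: A Loss that Performs Binary Search

Fix a search tree of height $h$. The priority selection is computed by the following search from the root. At node $m$, go right if $x_m<0$, go left if $x_{m-1}>0$, and otherwise stop. The interval $Q_\alpha(\mathbf p)$ always lies in the current subtree, so the search stops at its highest-ranked label.

Let $\mathcal H=[-1,1]^h$. For a node $m$ at depth $k(m)$, let $s_1,\dots,s_{k(m)}\in\{\pm1\}$ describe its path from the root, with $+1$ for right. For $u\in\mathcal H$ and $|t|\le1$, put
$$\rho_m(u)=\prod_{i\le k(m)}(s_iu_i)_+,\qquad D_m(y,t)=\psi_\alpha(y,m+t)-\psi_\alpha(y,m).$$
Then $|D_m(y,t)|\le|t|$, and $\mathbf E[D_m(Y,t)]=x_mt_+-x_{m-1}(-t)_+$.

**Definition 6** (Search Tree Scoring Rule). For a constant $M>0$, let
$$\psi(y,u)=M\|u\|^2+\sum_{m:\,k(m)<h}\rho_m(u)\Big(\rho_m(u)+D_m(y,u_{k(m)+1})\Big)_+ .$$
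The map $\mathrm{pred}$ follows the signs of $u_1,u_2,\dots$ down the tree until it meets a zero coordinate or cannot continue. It returns the node reached.

*Convexity.* Consider the Lipschitz functions $f$ on $\mathcal H$ for which $f+c\|u\|^2$ is convex for some $c$. This class is closed under sums and maxima. It is also closed under products of non-negative members.

To see the last claim, fix $u,v\in\mathcal H$ and $\theta\in[0,1]$. Write $\bar f=\theta f(u)+(1-\theta)f(v)$ and $e=\theta(1-\theta)\|u-v\|^2$. A Lipschitz $f$ is in the class exactly when $f(\theta u+(1-\theta)v)\le\bar f+ce$ for a fixed $c$. We multiply these inequalities for $f$ and $g$, and use boundedness together with
$$\bar f\,\bar g=\overline{fg}-\theta(1-\theta)\big(f(u)-f(v)\big)\big(g(u)-g(v)\big)\le\overline{fg}+c'e .$$
This gives the required inequality for $fg$. Every summand in Definition 6 is therefore in the class, and $\psi$ is strongly convex once $M$ is large.

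*Correctness.* Let $u$ be optimal for $\mathbf p$. Suppose that $k<h$, that $u_1,\dots,u_k$ are non-zero, and that their signs agree with the first $k$ moves of the search. Let $m$ be the node reached, and let $\rho=\rho_m(u)>0$.

Hold these $k$ coordinates fixed, and denote the next coordinate by $t$ and the rest by $w$. Up to a constant, the expected loss is
$$f(t,w)=M(t^2+\|w\|^2)+\rho\,\mathbf E\big[(\rho+D_m(Y,t))_+\big]-\rho^2+W(t,w),$$
where $W$ collects the terms of the proper descendants of $m$. We have $W\ge0$ and $W(t,0)\le t^2$. Consequently,
$$f(t,w)\ge M(t^2+\|w\|^2)+\rho\,\mathbf E[D_m(Y,t)],$$
$$f(t,0)\le(M+1)t^2+\rho\,\mathbf E[D_m(Y,t)]\qquad\text{for }|t|\le\rho .$$

If $x_{m-1}\le0\le x_m$, these inequalities show that $f$ is uniquely minimized at $(0,0)$, so $u_{k+1}=0$. If $x_m<0$, then $f\ge0$ whenever $t\le0$, while $f(t,0)<0$ for small $t>0$, so $u_{k+1}>0$. In the same way, $x_{m-1}>0$ gives $u_{k+1}<0$.

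By induction, $\mathrm{pred}(u)$ is the result of the search. This proves (b), and Example 2 completes (a). □

#### 3.2.4 Proof of Theorem 2: Identifiable Rules

The upper bound is the case $d_1=\dots=d_r=1$ of Proposition 1 below. For the lower bound, we show that we may keep the label at which an interval is split.

Let $\mathbf q$ be a peak of $S_k$, where $I_k=[a,b]$ and $b-a\ge2$. Put $u=\Gamma(\mathbf q)$ and $m=\lfloor(a+b)/2\rfloor$. We claim that Lemma 2 applies to at least one of $\mathbf v_{[a,m]}$ and $\mathbf v_{[m,b]}$.

Suppose not. Then $u$ is optimal for some
$$\mathbf p'\in\mathrm{conv}(S_k\cup\{\mathbf v_{[a,m]}\})\setminus S_k\quad\text{and}\quad\mathbf p''\in\mathrm{conv}(S_k\cup\{\mathbf v_{[m,b]}\})\setminus S_k .$$
No point of $S_k$ has mass at $m$, while $p'_m,p''_m>0$. Set
$$\mathbf z=\frac{\mathbf p'-\mathbf q}{p'_m}-\frac{\mathbf p''-\mathbf q}{p''_m}.$$
The entries of $\mathbf z$ sum to zero and vanish outside the support of $\mathbf q$. Hence $\mathbf q\pm\epsilon\mathbf z$ are distributions for small $\epsilon$. Since $\sum_yz_yV_u(y)=0$, both have optimal report $u$.

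For $a\le i<m$, we have $x_i(\mathbf p')=0$ and $x_i(\mathbf p'')=-p''_m$. For $m\le i<b$, we have $x_i(\mathbf p')=p'_m$ and $x_i(\mathbf p'')=0$. Therefore
$$x_i(\mathbf q\pm\epsilon\mathbf z)=\pm\epsilon\qquad\text{for }a\le i<b .$$
The two quantile intervals lie in $[1,a]$ and in $[b,n]$ respectively, so $\mathrm{pred}(u)$ cannot belong to both. This proves the claim.

Each such step replaces $b-a$ by at least $\lfloor(b-a)/2\rfloor$. We thus make at least $\lfloor\log_2(n-1)\rfloor$ steps before reaching an interval of two labels, and then one deletion step. By Lemma 1,
$$d\ge\lfloor\log_2(n-1)\rfloor+1=\lceil\log_2n\rceil .\qquad\square$$

## 4 Application to Conditional Quantile Elicitation

### 4.1 Setting

Let $\mathcal D$ be a distribution on $\mathcal X\times[n]$. We learn a function $f:\mathcal X\to\mathbb R^d$ by minimizing a regular rule $\psi$, and predict with $\mathrm{pred}\circ f$. Write $R_\psi(\mathbf p,u)=L(\mathbf p,u)-B(\mathbf p)$, and let $\mathbf p_X$ be the conditional distribution of the label. The *surrogate regret* is $\mathbf E[R_\psi(\mathbf p_X,f(X))]$, and the *pinball regret* is $\mathbf E[R_\alpha(\mathbf p_X,\mathrm{pred}(f(X)))]$.

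**Definition 7** (Regret Exponent). The rule $\psi$ has exponent $\theta>0$ if there is a constant $C$ with the following property. For each $\eta\in(0,1]$ there is a map $\mathrm{pred}$ such that, for all $\mathcal D$ and $f$, surrogate regret at most $\eta$ implies pinball regret at most $C\eta^\theta$.

The loss is fixed here, but $\mathrm{pred}$ may be tuned to the accuracy $\eta$.

### 4.2 Review of Literature

The reduction of Langford et al. [7], the all-threshold losses studied by Pedregosa et al. [8], and the finite threshold surrogate of [11] use one coordinate for each threshold. Frongillo and Waggoner [5] show that smooth, strongly convex surrogates cannot improve on a square-root regret bound.

Khurana et al. [6, Theorem 3] show that a differentiable, strongly convex surrogate is calibrated, with a fixed $\mathrm{pred}$, exactly when its optimal report determines the whole set of optimal actions. By Corollary 1, the dependence of $\mathrm{pred}$ on $\eta$ therefore cannot be removed when $d<n-1$.

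### 4.3 Theoretical Results

Define
$$N(d,r)=\max\Big\{\prod_{j=1}^r(d_j+1): d_j\in\mathbb Z_{\ge0},\ \sum_j d_j\le d\Big\},\qquad N(d,0)=1 .$$
This is the familiar number of ordered items that can be searched with $d$ comparisons in $r$ rounds. In particular, $N(d,1)=d+1$, and $N(d,r)=2^d$ for $r\ge d$.

**Theorem 3** (Dimension and Regret). If $n\le2^d$, let $r$ be the least integer with $N(d,r)\ge n$. Then the largest exponent of a $d$-dimensional regular rule is exactly $1/(2r)$. If $n>2^d$, no such rule has a positive exponent.

| Dimension $d$ | $\le6$ | 7 | 8 | 9–10 | 11–17 | 18–98 | $\ge99$ |
|---|---|---|---|---|---|---|---|
| Best exponent | none | 1/14 | 1/10 | 1/8 | 1/6 | 1/4 | 1/2 |

*Table 1: Theorem 3 for $n=100$ labels.*

#### 4.3.1 Proof of Theorem 3: Adaptive Thresholds

Fix positive integers $d_1,\dots,d_r$ with sum $d$ and $P=\prod_j(d_j+1)\ge n$. Regard $\mathbf p$ as a distribution on $[P]$. Divide the $d$ coordinates into *rounds* of sizes $d_1,\dots,d_r$, and write $k\prec l$ if coordinate $k$ is in an earlier round than coordinate $l$.

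A report $u$ drives a search, starting from the block $[P]$. In round $j$, we cut the current block into $d_j+1$ equal blocks by $d_j$ thresholds, where the threshold $t$ separates $t$ from $t+1$. We assign these thresholds, in increasing order, to the coordinates of the round. We then pass to the block just left of the first threshold whose coordinate is positive, or to the last block if there is none.

Let $t_l(u)$ be the threshold assigned to coordinate $l$. It depends only on the signs of the $u_k$ with $k\prec l$. Put
$$a_l(u)=\Big(1+\sum_{k\prec l}\frac1{|u_k|}\Big)^{-1},\qquad H(a,v)=a^2\arctan(v/a),$$
with $a_l=0$ if one of these $u_k$ vanishes, and $H(0,v)=0$.

**Definition 8** (Adaptive Threshold Scoring Rule). With $\lambda=1/(28d)$, let
$$\psi(y,u)=\tfrac12\|u\|^2-\lambda\sum_{l=1}^d\big(\mathbf 1(y\le t_l(u))-\alpha\big)\,H(a_l(u),u_l).$$
For $\delta\in[0,1]$, the map $\mathrm{pred}_\delta$ runs the search. If some coordinate of the current round has $|u_l|\le\delta a_l$, it stops and returns $t_l$ for the first such $l$. If it never stops, it returns the single label in the final block. An output above $n$ is replaced by $n$.

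**Proposition 1.** This rule is regular, and with $\mathrm{pred}_0$ it weakly elicits the quantile. For $\delta\in(0,1]$ and all $\mathbf p,u$,
$$R_\alpha(\mathbf p,\mathrm{pred}_\delta(u))\le100\,dn\Big(\delta+P\,\delta^{1-r}\sqrt{R_\psi(\mathbf p,u)}\Big). \tag{4}$$

*Proof.* We first show regularity. Write $\sigma=\arctan$, evaluated at $s=v/a$. For $a>0$,
$$H_v=a\sigma',\qquad H_a=a(2\sigma-s\sigma'),$$
$$H_{vv}=\sigma'',\qquad H_{av}=\sigma'-s\sigma'',\qquad H_{aa}=2\sigma-2s\sigma'+s^2\sigma''.$$
Thus $|H_v|\le a$ and $|H_a|\le\pi a$. The three second derivatives are bounded in absolute value by $1$, $3/2$ and $\pi+2$, so $\|\nabla^2H\|\le7$.

Fix $l$, and let $Z=\{u:a_l(u)=0\}$. Outside $Z$, put $w_k=a_l/|u_k|$ for $k\prec l$, and $w_k=0$ otherwise. Then $\sum_kw_k\le1$, and
$$\partial_ka_l=\mathrm{sign}(u_k)\,w_k^2,\qquad\nabla^2a_l=\frac2{a_l}\Big(\nabla a_l\nabla a_l^\top-\mathrm{diag}(w_k^3)\Big).$$
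Hence $\|\nabla a_l\|\le1$ and $\|\nabla^2a_l\|\le2/a_l$. Also $t_l$ is locally constant outside $Z$, and $a_l$ does not depend on $u_l$. So, outside $Z$, the $l$-th summand has Hessian of norm at most $7+2\pi<14$, and gradient of norm at most $(\pi+1)a_l$.

Since $a_l\le\mathrm{dist}(u,Z)$ and $|H|\le\pi a_l^2/2$, the summand is differentiable at points of $Z$, with gradient zero. Its gradient is therefore 14-Lipschitz on $\mathbb R^d$: we use the Hessian bound on segments that miss $Z$, and the gradient bound on segments that meet it. As $14d\lambda=1/2$, the rule is $\frac12$-strongly convex with a $\frac32$-Lipschitz gradient. In particular,
$$g:=\|\nabla_uL(\mathbf p,u)\|\le\sqrt{3R_\psi(\mathbf p,u)} .$$

Next, consider a coordinate with $a_l>0$. Each summand $k$ with $l\prec k$ contributes at most $\lambda\pi a_k\le\lambda\pi|u_l|$ in absolute value to $\partial_lL$. Hence, for some $\tau\in[\frac12,\frac32]$,
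$$\partial_lL(\mathbf p,u)=\tau u_l-\lambda\,x_{t_l}\,a_l\,\sigma'(u_l/a_l).$$
Since $\sigma'\ge\frac12$ on $[-1,1]$, this has two consequences.

1. If $|u_l|\le\delta a_l$, then $|x_{t_l}|\le(3\delta+2g/a_l)/\lambda$.
2. If $u_lx_{t_l}\le0$, then $|x_{t_l}|\le2g/(\lambda a_l)$. Indeed, the two terms of $\partial_lL$ do not cancel. If $|u_l|\le a_l$, the second term gives the bound. Otherwise the first gives $g\ge a_l/2$, and the bound exceeds 1.

In every round reached by $\mathrm{pred}_\delta$, we have $a_l>0$. Let $a$ be the smallest of these values, and put $e=(3\delta+2g/a)/\lambda$. We claim that the output $m$ satisfies
$$x_{m-1}\le e\qquad\text{and}\qquad x_m\ge-e .$$
If the search stops early, this follows from the first consequence and the monotonicity of $x$. Otherwise $m-1$ is either $0$ or a threshold with a negative coordinate, and $m$ is either $P$ or a threshold with a positive coordinate, so the second consequence applies. Replacing $m>n$ by $n$ preserves both inequalities.

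At the optimal report with $\delta=0$, we have $e=0$, so $m\in Q_\alpha(\mathbf p)$. For $\delta>0$, completing round $j$ multiplies $1/a_l$ by at most $1+d_j/\delta\le(d_j+1)/\delta$. Hence $a\ge\delta^{r-1}/P$. By (1) the regret is at most $ne$, which gives (4). □

We now take expectations in (4), apply Jensen's inequality, and set $\delta=\eta^{1/(2r)}$. This gives the exponent $1/(2r)$. For the least $r$ in Theorem 3, the product $N(d,r)$ is attained by positive $d_j$ with sum $d$, so the construction applies.

#### 4.3.2 Proof of Theorem 3: Optimality

The remaining claims follow from the next proposition, applied with $r-1$ in place of $r$ when $n\le 2^d$, and with every $r$ when $n>2^d$. The distributions it produces have full support and unique quantiles.

**Proposition 2.** If $r\ge0$ and $n>N(d,r)$, then no $d$-dimensional regular rule has an exponent above $1/(2r+2)$.

*Proof.* We use $x=(x_1,\dots,x_{n-1})$ as coordinates for $\mathbf p$. Summation by parts gives
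$$L(x,u)=L(0,u)+\sum_ix_i\big(\psi(i,u)-\psi(i+1,u)\big).$$
We use this formula for all $x$ near $0$ in $\mathbb R^{n-1}$, whether or not $x$ is monotone. These functions of $u$ are uniformly strongly convex, so each has a minimizer $\Gamma(x)$.

Let $J(u)$ be the $d\times(n-1)$ matrix with columns $\nabla\psi(i,u)-\nabla\psi(i+1,u)$. It is Lipschitz in $u$. Since $\nabla_uL(x',\Gamma(x))=J(\Gamma(x))(x'-x)$, strong convexity gives
$$\|\Gamma(x')-\Gamma(x)\|\le C\,\|J(\Gamma(x))(x'-x)\| . \tag{5}$$

For $I=[a,b]$, let $I^\circ=\{a,\dots,b-1\}$ be its set of thresholds. Say that $\xi\in\mathbb R^{n-1}$ *fits* $I$ if it vanishes on $I^\circ$ and
$$\xi_1<\dots<\xi_{a-1}<0<\xi_b<\dots<\xi_{n-1}.$$

Let $\epsilon$ tend to $0$ along a positive sequence. For $j=0,\dots,r$, we construct an interval $I_j$ and points $x^j=\epsilon(\xi^j+o(1))$, where $\xi^j$ fits $I_j$. Writing $J_j=J(\Gamma(x^j))$, we require that the subspace
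$$K_j=\{z:\ J_jz_\epsilon=O(\epsilon^j)\text{ for some }z_\epsilon\to z\}$$
project onto $\mathbb R^{I_j^\circ}$, and be unchanged on passing to subsequences. We start with $I_0=[n]$, $x^0=0$ and $K_0=\mathbb R^{n-1}$.

*Moving to a subinterval.* Let $I\subseteq I_j$ be an interval. Choose $z\in K_j$ that agrees on $I_j^\circ$ with a vector that fits $I$. After scaling $z$ down, $\xi^j+z$ fits $I$. By (5), the points $x'=x^j+\epsilon z_\epsilon$ satisfy
$$\Gamma(x')-\Gamma(x^j)=O(\epsilon^{j+1}). \tag{6}$$

*Choosing the next interval.* Consider the subspace
$$K'=\{z:\ J_jz_\epsilon=O(\epsilon^{j+1})\text{ for some }z_\epsilon\to z\}\subseteq K_j .$$
Passing to a subsequence can only enlarge $K'$. We pass to one on which its dimension is largest, after which it no longer changes. The kernels of the matrices $J_j$ have codimension at most $d$. Taking a convergent subsequence of orthonormal frames in them shows that $K'$ has codimension at most $d$ as well.

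Put $d_{j+1}=\dim K_j-\dim K'$. The projection of $K'$ to $\mathbb R^{I_j^\circ}$ has codimension at most $d_{j+1}$. After we delete at most $d_{j+1}$ suitable thresholds, $K'$ therefore projects onto the remaining coordinates. The deleted thresholds cut $I_j$ into at most $d_{j+1}+1$ intervals. Let $I_{j+1}$ be the largest, and obtain $x^{j+1}$ by moving to it. By (6), $J_{j+1}-J_j=O(\epsilon^{j+1})$. Hence $K_{j+1}=K'$, and the requirements hold at stage $j+1$.

*The final pair.* We have $\sum_{j=1}^rd_j=\mathrm{codim}\,K_r\le d$. Therefore $|I_r|\ge n/N(d,r)>1$, and $I_r$ contains two labels $a$ and $a+1$. Move from $x^r$ to $\{a\}$ and to $\{a+1\}$, obtaining $x^+$ and $x^-$.

For small $\epsilon$, both are strictly increasing and close to $0$, so they are distributions of full support. Moreover $x_a^+\ge c\epsilon$ and $x^-_a\le-c\epsilon$ for some $c>0$. By (1), every label has pinball regret at least $c\epsilon$ under one of the two.

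By (6) and the Lipschitz gradient, the single report $\Gamma(x^r)$ has surrogate regret $O(\epsilon^{2r+2})$ under both. Taking $\mathcal X$ to be one point, an exponent $\theta$ would give $\epsilon=O(\epsilon^{(2r+2)\theta})$. Hence $\theta\le1/(2r+2)$. □

## 5 Application to Real-Valued Outcomes

### 5.1 Setting

We now let $\mathbf p$ range over the distributions on $[0,1]$, so that $Q_\alpha(\mathbf p)$ is a closed real interval. We consider convex rules whose expected losses are finite and attain their minima. Restricting Theorem 1 to finite grids shows that no selection can be elicited in finite dimension.

In the spirit of the $d$-unavoidable error of [11], we ask how close $d$ dimensions can come. Call $(\psi,\mathrm{pred})$ *unambiguous* if, for each $\mathbf p$, all optimal reports give the same prediction.

### 5.2 Theoretical Results

**Theorem 4** (Unavoidable Error). Let $d\ge1$. Among unambiguous $d$-dimensional convex rules, the least worst-case distance from the prediction to $Q_\alpha(\mathbf p)$ is exactly
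$$\frac1{2^{d+2}-2}.$$
The least worst-case distance to the lower quantile $\min Q_\alpha(\mathbf p)$ is exactly $1/(2d+2)$.

*Proof.* Let $k=2^{d+1}-1$ in the first case, and $k=d+1$ in the second. In both, we must show that the error is $1/(2k)$.

Divide $[0,1]$ into the bins $[0,\frac1k],(\frac1k,\frac2k],\dots,(\frac{k-1}k,1]$. By Theorem 1, $d$ dimensions suffice to elicit the roundest quantile of the bin index in the first case, and its lower quantile in the second. The closure of any quantile bin meets $Q_\alpha(\mathbf p)$, and the lowest quantile bin contains $\min Q_\alpha(\mathbf p)$. Predicting the center of the bin gives error at most $1/(2k)$.

Conversely, suppose a rule has smaller error. Restrict it to distributions on $\{0,\frac1k,\dots,1\}$, and round its prediction to a nearest grid point in a fixed way. The endpoints of $Q_\alpha(\mathbf p)$ are grid points. We therefore elicit a selection on $2^{d+1}$ labels in the first case, and the lower quantile on $d+2$ labels in the second. By Theorem 1, each requires $d+1$ dimensions, a contradiction. □

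## 6 Conclusions

We have shown that a convex scoring rule needs logarithmically many dimensions to make a quantile a function of the distribution, and that this many suffice if ties are broken by a balanced search tree. Every strictly convex rule must pay this cost. The lower quantile is as expensive as the whole distribution. For smooth, strongly convex rules, additional dimensions allow fewer rounds of search, and the number of rounds determines the regret exponent.

We have not found the exact dimension of every individual selection outside the priority family, and we have not optimized the constant in (4). It would also be interesting to know whether a real-analytic, strongly convex rule can attain logarithmic dimension.
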